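# How Stable Can Significant Anatomy Detection Be? Worst-Case Limits on the Dice Score Between Cross-Validation Folds

Claude

*Autonomous unpublished manuscript*

***Abstract*— When ground truth is missing, regions detected by a sparse classifier are often judged by their Dice overlap across $K$ cross-validation folds. We study how much overlap an accurate detector can guarantee. The true region has at most $k$ voxels. At least $k_0$ of them have coefficients of size $B$ or more, the others may be arbitrarily weak, and $k_0$ and $k/k_0$ tend to infinity. For Gaussian case-control images with independent noise, under two growth conditions on the training size $n$, the optimal worst-case score is**

$$2\Phi\left(-\frac{\sqrt2\,\log(k/k_0)}{B\sqrt{(K-1)n}}\right)+o(1).$$

**The detector attaining it shares a random seed across folds. If the folds share neither randomness nor data-driven tuning, the limit is at most $(K-2)/(K-1)$, for every image distribution and sample size. A deterministic detector attains this ceiling in the Gaussian model when $B$ is large enough. In a large-sample regime of the same model, Graph Net, total variation and voxel-based analysis, tuned over a bounded grid, have worst-case score tending to zero whenever their false discovery rate does.**

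***Index Terms*— Sparse classification, logistic regression, region stability, Dice score, cross-validation, lower bounds.**

## I. Introduction

Neuroimaging studies use sparse classifiers to locate the anatomy that separates patients from controls. On real data the true region is unknown, so the quality of a detection has to be assessed indirectly. A common choice is to repeat the analysis on several subsets of the subjects and measure the agreement between the results [1]–[3].

Zhang, Cobzas, Wilman and Kong [1] compared voxel-based analysis (VBA) with four logistic models that combine $l_1$ and $l_2$ penalties with a Graph Net (GN) or total variation (TV) penalty. Their theory concerns coefficient error and the detection of sufficiently strong voxels. On MRI data they use the Dice score between five cross-validation folds, called DiceFolds, as a substitute for accuracy. They report 0.311 for VBA and 0.556–0.586 for the penalized models. This raises two questions. Does an accuracy guarantee imply a good DiceFolds score? How far could a better penalty, or an entirely different method, raise the score?

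Several limits on stability are known. Sparsity conflicts with uniform algorithmic stability [4], and minimax estimation rates have been found under bounds on the influence of one observation [5]. A recent study bounds the stability of feature selection at a given distribution through the number of features whose selection is nearly tied [6].

The closest theory is that of replicability [7], where exact agreement between two runs can have a quadratic sample cost [8]. Approximate agreement has been studied for multiple testing [9] and for classification [10], [11]. Topological arguments show that shared randomness can be necessary [10], [12]. These replicability results concern independent samples, and their sample bounds hold up to constants or logarithms. They count disagreements in absolute terms or as a fraction of the whole domain. DiceFolds compares overlapping samples, and it divides by the size of the detected region, which the detector itself controls.

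To our knowledge, the optimal guarantee for this score was not known. We make three contributions:

- In a Gaussian model we find the asymptotically exact trade-off between signal strength and worst-case DiceFolds. The case $K=2$ gives an exact constant for approximate replicability on independent samples.
- For detectors run separately on each training set we prove an asymptotic ceiling of $(K-2)/(K-1)$, which is $3/4$ for five folds. We attain it in the Gaussian model for strong signals.
- In a large-sample Gaussian regime we show that the five methods of [1] cannot combine a vanishing false discovery rate with any positive guarantee on DiceFolds.

Section II introduces the setting and states the theorems. Section III draws their consequences, and Section IV discusses their scope. Proofs are in the appendix.

## II. Methods

### A. Sparse Classification Model

Each subject has an image $\mathbf x_i\in\mathbb R^m$ and a label $y_i\in\{-1,+1\}$. Except in Theorem 4, we use the following model.

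*Assumption A1:* Subjects are independent, $y_i$ is uniform, and $\mathbf x_i\mid y_i\sim N(y_i\boldsymbol\beta/2,\mathbb I_m)$.

By Bayes' rule, $p(y_i\mid\mathbf x_i)=1/(1+\exp(-y_i\mathbf x_i\boldsymbol\beta))$. This is the logistic model of [1] with zero intercept. For a training set of $n$ subjects, write

$$\mathbf u_i=2y_i\mathbf x_i,\qquad \mathbf z=\frac1n\sum_i\mathbf u_i\sim N(\boldsymbol\beta,\sigma^2\mathbb I_m),\qquad \sigma=\frac2{\sqrt n}.$$

The true region is $I^*=\{j:\beta_j\ne0\}$, and its *core* is $I_B=\{j:|\beta_j|\ge B\}$. For $B>0$ and $1\le k_0<k\le m$, we consider the class

$$\mathcal C=\{\boldsymbol\beta:\ |I^*|\le k,\ |I_B|\ge k_0\}.$$

The class allows weakly affected voxels outside the core. This is essential: if all nonzero coefficients were well above the noise level, thresholding would recover $I^*$ in every fold. We put

$$\Lambda=\log(k/k_0),\qquad H=\sum_{j=k_0+1}^k\frac1j\ \ge\ \Lambda-\log2 .$$

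### B. Detectors and Evaluation Measures

A *detector* is a measurable rule that maps a training set to a set $A$ of voxels and ignores the order of the subjects. It may know $B,k,k_0$, and it may use auxiliary randomness independent of the data. It is *seeded* if some of this randomness is shared by all folds. Otherwise it is *unseeded*. In particular, a deterministic method is unseeded if all its tuning takes place inside the training set.

In [1], the parameters are tuned on all the data. To cover this, a *$G$-tuned detector* consists of $G$ candidate detectors and an arbitrary rule that inspects all folds and chooses one candidate for use in every fold.

Let $\mathrm{FDP}(A)=|A\setminus I^*|/|A|$, with $\mathrm{FDP}(\emptyset)=1$. A detector is *$\delta$-accurate* if, in each fold and for all $\boldsymbol\beta\in\mathcal C$,

$$\mathbb E\,\mathrm{FDP}(A)\le\delta \tag{1}$$

and

$$\mathbb P\big(|A\cap I_B|<|I_B|/2\big)\le\delta. \tag{2}$$

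These requirements are mild. Suppose that an estimator satisfies $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|_1<B/2$ with probability $1-\delta$, a bound of the type stated in [1, Th. 1]. Thresholding it at $B/2$ gives $I_B\subset A\subset I^*$ with the same probability, which implies (1) and (2).

We use $K\ge2$ folds of equal size. Two training sets $D,D'$, each of size $n$, then share the fraction

$$\rho=\frac{K-2}{K-1}$$

of their subjects. Primes denote quantities computed from $D'$. The expected DiceFolds score and its worst-case value are

$$S(\boldsymbol\beta)=\mathbb E\,\frac{2|A\cap A'|}{|A|+|A'|},\qquad S_{\min}=\inf_{\boldsymbol\beta\in\mathcal C}S(\boldsymbol\beta).$$

Two empty regions are given the score one.

### C. A Bound for All Accurate Detectors

Limits are taken along sequences of problems, under the following conditions.

*Assumption A2:* $K$ is fixed, $k_0\to\infty$, $k/k_0\to\infty$, and $\sigma\Lambda/B\to\theta\in[0,\infty]$.

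*Assumption A3:* $n/\log k\to\infty$.

Assumption A2 defines the difficulty $\theta$ of the problem. Assumption A3 allows many more voxels than subjects. With $\Phi$ the standard normal distribution function, let

$$h(\theta)=2\Phi\left(-\frac{\theta}{\sqrt{2(K-1)}}\right).$$

**Theorem 1:** *Under Assumptions A1–A3, let $\delta\to0$ and fix $G$. Every sequence of $\delta$-accurate detectors, seeded or not, and possibly $G$-tuned, satisfies*

$$\limsup S_{\min}\le h(\theta).$$

*Remark 2:* The mechanism is regression to the mean. When effect sizes are exponentially distributed, every large observed effect overestimates the true one by about the same amount on average, as in Tweedie's formula [13]. We show that, however the voxels are chosen, only a fraction $h(\theta)/2$ of them look stronger in the other fold. Each voxel of $A\cap A'$ must belong to this fraction for one of the two folds.

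### D. Detectors With Guaranteed Stability

*Assumption A4:* $B/(\sigma\sqrt{\log m})\to\infty$.

For $0<\theta<\infty$ this is equivalent to $\log m=o(\Lambda^2)$. Define

$$\tau=2\sigma\sqrt{\log m},\qquad a=\frac{\sigma(\Lambda+\log\Lambda)}{B-4\tau},\qquad \psi(t)=\min\{1,e^{a(t-B+\tau)/\sigma}\},$$

and let $\nu=\sigma/\big(2m^2(n\sigma+2+a)\big)$. Under Assumptions A2 and A4, $a$ is eventually positive and tends to $\theta$.

> **Algorithm 1** Exponential Thresholding
>
> **Input:** A training set and the parameters $B,k,k_0$.
>
> **Seeded version:** Read independent uniform variables $U_1,\dots,U_m$ on $[0,1]$ from the seed, and compute $\mathbf z$.
>
> **Deterministic version:** Let $V_{ij}$ be the fractional part of $u_{ij}/\nu$, and set $U_j=1-(\max_iV_{ij})^n$. Compute $\mathbf z$ from the rounded values $\nu\lfloor u_{ij}/\nu\rfloor$.
>
> **Output:** $A=\{j:\ |z_j|>\tau\ \text{ and }\ U_j\le\psi(|z_j|)\}$.

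Shared random thresholds are standard in replicability [7], [10], and exponential selection probabilities are familiar from differential privacy [14]. The deterministic version applies min-hashing [15] to the low-order digits of the images. One subject determines the threshold of each voxel, and this subject also belongs to the other training set with probability $\rho$.

**Theorem 3:** *Under Assumptions A1, A2 and A4, both versions of Algorithm 1 eventually satisfy $\mathbb P(I_B\subset A\subset I^*)\ge1-3/m$ for all $\boldsymbol\beta\in\mathcal C$. Moreover,*

$$\liminf S_{\min}\ge h(\theta)\quad\text{(seeded)},\qquad \liminf S_{\min}\ge\rho\,h(\theta)\quad\text{(deterministic)}.$$

The bound of Theorem 1 is therefore exact. The next result shows that the loss in the deterministic version cannot be avoided when $\theta=0$.

### E. A Ceiling Without a Shared Seed

**Theorem 4:** *Let subjects be independent draws from a law that depends continuously on $\boldsymbol\beta$ in total variation distance. Let $n,m,k,k_0,B$ be arbitrary, and put $\varepsilon=2/\sqrt H+\delta$. For every unseeded detector satisfying (1), there is $\boldsymbol\beta\in\mathcal C$ such that*

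$$S(\boldsymbol\beta)\le\rho+(1-\rho)\varepsilon .$$

*At this $\boldsymbol\beta$, the expected Dice score between two independent training sets is at most $\varepsilon$.*

*Remark 5:* The continuity condition holds under Assumption A1. By dominated convergence, it also holds for the logistic model with any fixed distribution of images, including bounded and spatially correlated ones. The bound involves neither $n$ nor $B$, so more subjects or a stronger core cannot remove the ceiling.

### F. Image-Based Penalties

The four models of [1] minimize

$$\sum_{i=1}^n\log\big(1+e^{-y_i(\mathbf x_i\boldsymbol\beta+b)}\big)+\lambda_1\|\boldsymbol\beta\|_1+\lambda_2\|\boldsymbol\beta\|_2^2+\lambda_3\mathcal P(\boldsymbol\beta), \tag{3}$$

where $\mathcal P(\boldsymbol\beta)$ is $\|\nabla\boldsymbol\beta\|_2^2$ for GN and $\|\nabla\boldsymbol\beta\|_1$ for TV. We call a detector *standard* if it is one of the following:

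- the set $\{j:|\tilde\beta_j|>t\}$ for a minimizer of (3), where $t\ge0$ is a preset number or a preset multiple of the median nonzero magnitude;
- VBA, which selects voxels by two-sided two-sample $t$-tests at a preset level.

The nonnegative penalty parameters, the thresholds and the levels may depend on $n$ in any way.

**Theorem 6:** *Under Assumption A1, fix $m,k,k_0,K,G$, and let $n\to\infty$ with $B=o(n^{-1/6})$. Every sequence of $G$-tuned detectors that has standard candidates and satisfies (1) obeys*

$$\limsup_{n\to\infty}S_{\min}\le\delta+G\left(\frac{4G}{H}\right)^{1/(4K-6)}.$$

The right side tends to $\delta$ as $k/k_0\to\infty$. The range of $B$ includes the scale $\sqrt{\log n/n}$ of the bounds in [1].

Like the assumptions of [1], the class $\mathcal C$ imposes no spatial regularity. To see what regularity can offer, suppose that the image is divided into known blocks of $v$ voxels and that $\boldsymbol\beta$ is constant on each block. Let $m,k,k_0$ count blocks, and put $\sigma=2/\sqrt{nv}$. Detected regions may still be arbitrary sets of voxels.

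**Proposition 7:** *In the block model, Theorem 1 holds for every $v$. Under Assumptions A1, A2 and A4, if $vk_0/k\to\infty$, a deterministic $(2/m)$-accurate detector satisfies $\liminf S_{\min}\ge h(\theta)$.*

Known blocks thus lower the noise level, and large blocks can replace the seed. They leave the curve $h$ unchanged.

## III. Results

Table I collects the limits.

**TABLE I.** Best limiting value of $S_{\min}$ for detectors with $\delta\to0$, under Assumptions A1–A4.

| Detectors | $\theta=0$ | $0<\theta<\infty$ | $\theta=\infty$ |
|---|---|---|---|
| Seeded | $1$ | $h(\theta)$ | $0$ |
| Unseeded | $\rho$ | between $\rho h(\theta)$ and $\min\{\rho,h(\theta)\}$ | $0$ |
| Unseeded, known blocks with $vk_0/k\to\infty$ | $1$ | $h(\theta)$ | $0$ |

### A. Number of Subjects

Take $k\asymp m^{\alpha}$ and $k_0\asymp m^{\alpha_0}$ with $0<\alpha_0<\alpha\le1$. Thresholding $|z_j|$ at $\tau$ is $(2/m)$-accurate as soon as $n>64\log m/B^2$. Under Assumption A3, however, every accurate detector has $S_{\min}\to0$ when $n=o(\log^2m/B^2)$. The training size that is necessary and sufficient for a limiting guarantee $d\in(0,1)$ is

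$$n=(1+o(1))\,\frac{2\log^2(k/k_0)}{(K-1)\,B^2\,[\Phi^{-1}(d/2)]^2}.$$

Stability therefore costs an additional factor of order $\log m$ in the number of subjects.

### B. Five-Fold Cross-Validation

Let $K=5$ and $B=n^{-1/4}$. Send $n$ to infinity first, and then $k_0$ and $k/k_0$, with $\delta\to0$ and $G$ fixed. The guaranteed score is

- $0$ for VBA and the four penalized models;
- $3/4$ for the best unseeded detector;
- $1$ for the best seeded detector.

Theorems 3 and 4 also give coefficient maps on which the deterministic version of Algorithm 1 has DiceFolds tending to $3/4$, while its overlap with an independent study tends to zero.

## IV. Discussion

We draw three conclusions about DiceFolds as an evaluation measure.

- Accuracy does not imply stability. There is a range of sample sizes in which accurate detection is easy and every accurate detector is unstable in the worst case.
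- In the regime of Theorem 6, neither an $l_2$ term nor the choice between GN and TV yields a positive guarantee. The final thresholding step is where a guarantee can be gained.
- A five-fold score of $3/4$ can be produced entirely by the shared subjects, even for a detector that finds the whole core and makes no false discoveries.

These are worst-case statements, and their error terms decay slowly. They do not contradict the ranking observed in [1], and they give no numerical prediction for that dataset. Algorithm 1 is designed to show what is attainable. It uses $B,k,k_0$ and the noise level, and its deterministic version needs high-precision data.

Two questions remain open. For unseeded detectors with $0<\theta<\infty$ and $K\ge3$, our bounds agree only up to a factor of at most $1/\rho$. Also, Theorem 6 sends $n$ to infinity before $m$, and we have not extended it to $m\gg n$.

## Appendix

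### A. Proof of Theorem 1

The case $\theta=0$ is trivial. In this subsection, $a$ denotes an arbitrary fixed number in $(0,\theta)$. It suffices to show that $\limsup S_{\min}\le h(a)$.

*Step 1: a prior.* Set $\beta_j=0$ for $j>k$. Independently for $j\le k$, let $\beta_j/\sigma$ be zero with probability $1/2$, and exponential with rate $a$ otherwise. For some $\gamma>0$ we eventually have $aB/\sigma\le(1-\gamma)\Lambda$. Hence $|I_B|$ is binomial with mean

$$\tfrac12ke^{-aB/\sigma}\ge\tfrac12k_0e^{\gamma\Lambda},$$

and Chebyshev's inequality gives $\mathbb P(\boldsymbol\beta\in\mathcal C)\to1$. All probabilities below include this prior. Put $\delta'=\delta+\mathbb P(\boldsymbol\beta\notin\mathcal C)$, which tends to zero.

List the subjects of $D$ in uniformly random order. Let $\mathcal F$ be generated by this list and the auxiliary randomness. Detectors ignore order, so each candidate's region on $D$ is $\mathcal F$-measurable. Let $J$ be the set of positions of the $(1-\rho)n$ subjects absent from $D'$. Given $\mathcal F$, the set $J$ is uniform. It is conditionally independent of $\boldsymbol\beta$, and the noise of the subjects in $D'\setminus D$ is independent of both.

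*Step 2: the posterior.* Given $\mathcal F$, the coefficients are independent. Let $\varphi$ be the standard normal density, and put $t=z_j/\sigma$ for some $j\le k$. We have

$$e^{-as}\varphi(t-s)=e^{-at+a^2/2}\varphi(s-t+a).$$

Hence the posterior probability that $\beta_j=0$ is

$$\pi(t)=\frac{\varphi(t-a)}{\varphi(t-a)+a\Phi(t-a)}.$$

Otherwise $\beta_j/\sigma$ has the law $N(t-a,1)$ conditioned to be positive. The function $\pi$ is positive and decreases to zero. The posterior law of $(\beta_j-z_j)/\sigma$ is within $\pi(t)+\Phi(a-t)$ of $N(-a,1)$ in total variation.

Choose $M\to\infty$ so slowly that

$$(\delta'+k_0^{-1/2})/\pi(M)\to0, \tag{4}$$

and let $T=\{j\le k:z_j>M\sigma\}$.

*Step 3: the change between folds.* Put $c_{ij}=(u_{ij}-z_j)/(n\sigma)$ for the subjects of $D$. Then

$$\frac{z_j'-z_j}{\sigma}=(1-\rho)\frac{\beta_j-z_j}{\sigma}+\sum_{i\in D'\setminus D}\frac{u_{ij}-\beta_j}{n\sigma}-\sum_{i\in J}c_{ij}. \tag{5}$$

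The three terms are conditionally independent. The second is $N(0,1-\rho)$, independently over $j$.

For the third term, note that $\sum_ic_{ij}=0$. Gaussian and chi-square tail bounds with a union bound give

$$\max_{j,j'\le k}\Big|\sum_ic_{ij}c_{ij'}-\mathbf 1\{j=j'\}\Big|=O_P\Big(\sqrt{\tfrac{\log k}{n}}\Big),\qquad \max_{i,\ j\le k}|c_{ij}|=O_P\Big(\sqrt{\tfrac{\log(nk)}{n}}\Big).$$

By Assumption A3, both maxima are below a deterministic null sequence on an event $E\in\mathcal F$ with $\mathbb P(E)\to1$.

We use the central limit theorem for sampling without replacement [16]. It states that if $\sum_i c_i=0$, $\sum_i c_i^2\to s^2$ and $\max_i|c_i|\to0$, then $\sum_{i\in J}c_i$ converges in law to $N(0,\rho(1-\rho)s^2)$. For $\rho=0$ the sum is identically zero.

Take any sequence of outcomes in $E$ and of distinct $j,j'\in T$, and apply this theorem to linear combinations of columns $j$ and $j'$. Together with Step 2, it shows that the two variables (5) converge conditionally to independent normal variables. Their mean is $-(1-\rho)a$, and their variance is

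$$(1-\rho)^2+(1-\rho)+\rho(1-\rho)=2(1-\rho).$$

Let $\xi_j=\mathbf 1\{z_j'\ge z_j\}$ and $p=\Phi\big(-a\sqrt{(1-\rho)/2}\big)=h(a)/2$. Since the sequence was arbitrary,

$$\mathbb E[(\xi_j-p)(\xi_{j'}-p)\mid\mathcal F]=o(1) \tag{6}$$

uniformly on $E$ and over distinct $j,j'\in T$.

*Step 4: counting.* Let $A$ be any $\mathcal F$-measurable region. By (6), on $E$ the sum $\sum_{j\in A\cap T}(\xi_j-p)$ has conditional second moment at most

$$|A|+o(1)|A|^2\le o(1)(|A|+k_0)^2.$$

Given $\mathcal F$, the voxels of $A\setminus T$ are independently null, each with probability at least $\pi(M)$. Chebyshev's inequality gives

$$|A\setminus I^*|\ge\pi(M)|A\setminus T|-O_P(1)|A|^{1/2}.$$

Using (4) and $|A|^{1/2}\le(|A|+k_0)/\sqrt{k_0}$, we obtain

$$\sum_{j\in A}\xi_j\le p|A|+\frac{|A\setminus I^*|}{\pi(M)}+o_P(1)(|A|+k_0).$$

This holds simultaneously for the $G$ candidates, and hence for the chosen one. For the chosen region, (1), (4) and Markov's inequality give $\mathrm{FDP}(A)/\pi(M)=o_P(1)$. By (2), $|A|\ge k_0/2$ with probability tending to one. Therefore

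$$\sum_{j\in A}\xi_j\le(p+o_P(1))|A|.$$

The same argument applies to $A'$ with $\xi_j'=\mathbf 1\{z_j\ge z_j'\}$. Since $\xi_j+\xi_j'\ge1$,

$$|A\cap A'|\le\sum_{j\in A}\xi_j+\sum_{j\in A'}\xi_j'\le(p+o_P(1))(|A|+|A'|). \tag{7}$$

The Dice score is bounded, so its expectation under the prior is at most $h(a)+o(1)$. That expectation is at least $S_{\min}\,\mathbb P(\boldsymbol\beta\in\mathcal C)$, which proves the theorem. ∎

### B. Proof of Theorem 3

We first analyze the seeded version and an idealized deterministic version. The latter uses the exact $\mathbf z$ and independent uniform variables $V_{ij}$ that are attached to the subjects and independent of the data. In both versions, each $U_j$ is uniform, and the pairs $(U_j,U_j')$ are independent over $j$ and independent of the data. All estimates below are uniform over $\mathcal C$.

*Step 1: accuracy.* The event $\|\mathbf z-\boldsymbol\beta\|_\infty\le\tau$ has probability at least $1-2/m$. On it, no null voxel is selected. Every core voxel has $|z_j|\ge B-\tau>\tau$ and $\psi(|z_j|)=1$, so it is selected.

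*Step 2: one voxel.* For $\beta_j\ne0$, put $s_j=\operatorname{sign}\beta_j$ and $\eta_j=\mathbf 1\{U_j\le\psi(s_jz_j)\}$. Write

$$s_jz_j=Y+\Delta,\qquad s_jz_j'=Y-\Delta.$$

Here $Y$ and $\Delta$ are independent, and $\Delta\sim N(0,\sigma^2(1-\rho)/2)$. Let $P_\pm=\mathbb E\,\psi(Y\pm|\Delta|)$, so that $\mathbb E\eta_j=(P_++P_-)/2$.

The function $\log\psi$ is Lipschitz with constant $a/\sigma$. With $x=a\sqrt{(1-\rho)/2}$, this gives

$$\frac{P_-}{P_+}\ge\frac{\mathbb E\psi(Y)\,\mathbb Ee^{-a|\Delta|/\sigma}}{\mathbb E\psi(Y)\,\mathbb Ee^{a|\Delta|/\sigma}}=\frac{\Phi(-x)}{\Phi(x)}.$$

Since $\psi$ is nondecreasing and $\Phi(x)+\Phi(-x)=1$,

$$\mathbb E\min\{\psi(s_jz_j),\psi(s_jz_j')\}=P_-\ge h(a)\,\mathbb E\eta_j. \tag{8}$$

In the seeded version $U_j'=U_j$, so $\mathbb E\eta_j\eta_j'=P_-$. In the idealized version, the subject maximizing $V_{ij}$ over $D$ is uniform and independent of $U_j$. With probability $\rho$ it belongs to $D'$, and then $U_j'\le U_j$. In both cases

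$$\mathbb E\eta_j\eta_j'\ge\kappa\,h(a)\,\mathbb E\eta_j,$$

where $\kappa=1$ and $\kappa=\rho$, respectively.

*Step 3: the whole region.* Let $W=\{j:|\beta_j|>2\tau\}$. Suppose that the event of Step 1 holds in both folds. A voxel $j\in W$ then belongs to $A$ exactly when $\eta_j=1$. A voxel of $I^*\setminus W$ can be selected only if

$$U_j\le\psi(3\tau)=\frac{k_0}{k\Lambda}.$$

The expected number of voxels of $I^*$ meeting this condition is at most $k_0/\Lambda=o(k_0)$.

Put $\mu=\sum_{j\in W}\mathbb E\eta_j$. The core alone gives $\mu\ge k_0/2$. The sums of $\eta_j$, $\eta_j'$ and $\eta_j\eta_j'$ over $W$ each have variance at most $\mu$. Hence

$$|A|=\mu(1+o_P(1)),\qquad |A'|=\mu(1+o_P(1)),\qquad |A\cap A'|\ge\mu\big(\kappa h(a)-o_P(1)\big).$$

As $a\to\theta$, we conclude that $\liminf S_{\min}\ge\kappa h(\theta)$.

*Step 4: removing the idealization.* The entries $u_{ij}$ are independent $N(\beta_j,4)$ variables. Replacing the fractional part of $u_{ij}/\nu$ by an independent uniform variable replaces the density $g$ of $u_{ij}$ by its averages on intervals of length $\nu$. This changes the law by at most $\nu\int|g'|\le\nu$ in total variation. The two training sets contain at most $2nm$ entries.

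After this replacement, the only remaining difference is the rounding, which moves each $z_j$ by at most $\nu$. This changes the test $|z_j|>\tau$ with probability at most $2\nu/\sigma$. It changes the test $U_j\le\psi(|z_j|)$ with probability at most $a\nu/\sigma$. The actual and idealized laws of $(A,A')$ therefore differ by at most

$$2nm\nu+2m(2+a)\nu/\sigma=1/m.$$

Both claims follow for the deterministic version. ∎

### C. A Fixed-Point Lemma

Replace an empty region by $\{0\}$, where $0$ is a dummy null voxel. This preserves our conventions for Dice and FDP. Define

$$f_j(A)=\frac{\mathbf 1\{j\in A\}}{\sqrt{|A|}}.$$

Then

$$\sum_jf_j^2=1,\qquad\sum_{j\notin I^*}f_j^2=\mathrm{FDP},\qquad\frac{2|A\cap A'|}{|A|+|A'|}\le\sum_jf_j(A)f_j(A'). \tag{9}$$

The use of a fixed point follows [10], [12]. The additional ingredient is a harmonic target, which controls all region sizes at once and also forces a core to exist.

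**Lemma 8:** *Under the continuity condition of Theorem 4, for any $G$ unseeded detectors there is $\boldsymbol\beta\in\mathcal C\cap[0,B]^m$ at which each of them satisfies*

$$\sum_{j\in I^*}(\mathbb Ef_j)^2\le2\sqrt{G/H}.$$

*Proof:* Set $\beta_j=0$ for $j>k$. For $1\le j\le k$, let $q_j(\boldsymbol\beta)$ be the average of $\mathbb Ef_j^2$ over the $G$ detectors. These functions are continuous, and their sum is at most one. By Brouwer's theorem, the map of $[0,B]^k$ to itself given by

$$\beta_j\mapsto\min\Big\{B,\ \max\Big\{0,\ \beta_j+\frac1{Hj}-q_j(\boldsymbol\beta)\Big\}\Big\}$$

has a fixed point. At that point,

$$\beta_j>0\ \Rightarrow\ q_j\le\frac1{Hj},\qquad\qquad\beta_j<B\ \Rightarrow\ q_j\ge\frac1{Hj}.$$

The second implication gives $\sum_{j\le k:\ \beta_j<B}1/j\le H$. Every set of more than $k-k_0$ indices in $\{1,\dots,k\}$ has harmonic sum greater than $H$. So at least $k_0$ coefficients equal $B$, and $\boldsymbol\beta\in\mathcal C$.

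Fix one of the detectors. The first implication gives $j\,\mathbb Ef_j^2\le G/H$ for $j\in I^*$. Let $A,A^\circ$ be independent copies of its output, and put $s=\sqrt{|A||A^\circ|}$. Then

$$\sum_{j\in I^*}(\mathbb Ef_j)^2=\mathbb E\sum_{j\in I^*\cap A\cap A^\circ}\frac1s.$$

For any $r>0$, the terms with $j\le s/r$ contribute at most $1/r$. Each remaining term is at most $rj/s^2=rj\,f_j(A)^2f_j(A^\circ)^2$. The expectation is therefore at most

$$\frac1r+r\sum_{j\in I^*}j\,(\mathbb Ef_j^2)^2\le\frac1r+\frac{rG}{H}.$$

Take $r=\sqrt{H/G}$. ∎

### D. Proof of Theorem 4

Take $\boldsymbol\beta$ from Lemma 8 with $G=1$. By (1), (9) and Jensen's inequality, $\sum_j(\mathbb Ef_j)^2\le\varepsilon$. By (9), this proves the claim about independent training sets.

Hoeffding [17, Th. 5.1] showed the following. If $F$ is a symmetric square-integrable function of $n$ independent and identically distributed variables, then two evaluations sharing $\rho n$ arguments have covariance at most $\rho\operatorname{Var}F$.

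Apply this to $F(D)=\mathbb E[f_j(A)\mid D]$. The auxiliary randomness is independent between folds, so

$$\mathbb Ef_j(A)f_j(A')=\mathbb EF(D)F(D')\le\rho\,\mathbb Ef_j^2+(1-\rho)(\mathbb Ef_j)^2.$$

Summing over $j$ and using (9) gives $S(\boldsymbol\beta)\le\rho+(1-\rho)\varepsilon$. ∎

### E. Proof of Theorem 6

Steps 1 and 2 show that each standard detector agrees with a function of $\mathbf z$ with probability tending to one. This holds along every sequence of true coefficients in $[0,B]^m$ and every sequence of tuning parameters.

*Step 1: linearization.* Divide (3) by $n$ and write it as $L(\mathbf w)+Q(\boldsymbol\beta)$, where $\mathbf w=(\boldsymbol\beta,b)$ is the optimization variable. The penalty $Q$ is convex, and $Q\ge0=Q(0)$. Put $\mathbf v_i=y_i(\mathbf x_i,1)$ and $r_n=B+n^{-1/2}$. Since $m$ is fixed, the sample mean and second-moment matrix of the $\mathbf v_i$ satisfy

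$$\bar{\mathbf v}=(\mathbf z/2,\bar y)=O_P(r_n),\qquad\Sigma_n=\mathbb I+O_P(n^{-1/2}+B^2).$$

Their fourth sample moment is $O_P(1)$.

The function $\log(1+e^{-t})$ differs from $\log2-t/2+t^2/8$ by at most $t^4/192$. The two derivatives differ by at most $|t|^3/48$. On the sphere $\|\mathbf w\|=R$, with $R=8\|\bar{\mathbf v}\|+n^{-1/2}$, it follows that

$$L(\mathbf w)-L(0)\ge R^2\big(1/16-o_P(1)\big).$$

By convexity, with probability tending to one a minimizer $\tilde{\mathbf w}$ exists and lies inside this sphere. It is unique when $\Sigma_n$ is nonsingular. Since $B=o(n^{-1/6})$,

$$4\nabla_{\boldsymbol\beta}L(\tilde{\mathbf w})=\tilde{\boldsymbol\beta}-\mathbf z+O_P(r_nn^{-1/2}+r_n^3)=\tilde{\boldsymbol\beta}-\mathbf z+o_P(\sigma).$$

Let $\operatorname{prox}(\mathbf t)$ be the unique $\boldsymbol\beta$ with $\mathbf t\in\boldsymbol\beta+4\partial Q(\boldsymbol\beta)$. The optimality condition now reads

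$$\tilde{\boldsymbol\beta}=\operatorname{prox}(\mathbf z+o_P(\sigma)).$$

For VBA, the difference of the group means is $\mathbf z+O_P(1/n)$. The standard errors are $\sigma(1+O_P(n^{-1/2}))$. The vector of $t$-statistics is therefore $\mathbf z/\sigma+o_P(1)$.

*Step 2: removing the remainder.* Partition the coefficient space according to the signs of all $\beta_j$ and all $\beta_j\pm\beta_{j'}$. The median nonzero magnitude is linear on each part. Subdividing according to the detected region thus gives convex cells, whose number is bounded in terms of $m$ alone.

On such a cell $C$ we have $\partial Q(\boldsymbol\beta)=\Gamma\boldsymbol\beta+F_C$, with a fixed matrix $\Gamma$ and a fixed convex set $F_C$. Hence

$$\operatorname{prox}^{-1}(C)=(\mathbb I+4\Gamma)C+4F_C$$

is convex. For VBA, the corresponding sets are at most $3^m$ boxes.

A standard Gaussian vector in $\mathbb R^m$ lies within distance $r$ of the boundary of any given convex set with probability at most $C_mr$, where $C_m$ depends only on $m$ [19, Sec. 3]. Dropping the remainders of Step 1 therefore changes the detected region with probability $o(1)$. Call the resulting functions of $\mathbf z$ the *linearized candidates*. They do not depend on the true coefficients.

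*Step 3: hypercontractivity.* For each $n$, choose $\boldsymbol\beta$ by applying Lemma 8 to the linearized candidates. The vectors $\mathbf z,\mathbf z'$ are Gaussian with coordinatewise correlation $\rho$. Nelson's inequality [18] states that $\mathbb Ef(\mathbf z)f(\mathbf z')\le\|f\|_{1+\rho}^2$ for $f\ge0$, with norms taken under the law of $\mathbf z$.

Put $\gamma=(1-\rho)/(1+\rho)=1/(2K-3)$. Interpolation gives $\|f\|_{1+\rho}\le\|f\|_1^{\gamma}\|f\|_2^{1-\gamma}$. By Hölder's inequality, each linearized candidate satisfies

$$\sum_{j\in I^*}\mathbb Ef_j(A)f_j(A')\le\Big(\sum_{j\in I^*}(\mathbb Ef_j)^2\Big)^{\gamma}\Big(\sum_j\mathbb Ef_j^2\Big)^{1-\gamma}\le\left(\frac{4G}{H}\right)^{\gamma/2}.$$

By Step 2, the actual candidates satisfy the same bound up to $o(1)$.

By (9), the Dice score of the chosen candidate is at most

$$\sum_{j\in I^*}f_j(A)f_j(A')+\frac{\mathrm{FDP}(A)+\mathrm{FDP}(A')}2.$$

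Bound the first term by its sum over all $G$ candidates, take expectations, and apply (1) to the second term. ∎

### F. Proof of Proposition 7

Let $u_{ij}$ be the average of $2y_i\mathbf x_i$ over block $j$. Then $z_j\sim N(\beta_j,\sigma^2)$, and the posterior of $\beta_j$ depends only on $z_j$. Steps 1–3 of Appendix A are unchanged.

In Step 4, replace $\mathbf 1\{j\in A\}$ by the fraction $\alpha_j\in[0,1]$ of block $j$ contained in $A$, and measure sizes in units of $v$. Both second-moment bounds remain valid because $\sum_j\alpha_j^2\le\sum_j\alpha_j$. The first inequality in (7) becomes

$$\frac{|A\cap A'|}{v}\le\sum_j\min\{\alpha_j,\alpha_j'\}\le\sum_j\alpha_j\xi_j+\sum_j\alpha_j'\xi_j'.$$

This proves the first claim.

For the second claim, fix an order of the voxels within each block. If $|z_j|>\tau$, select the first $\lfloor v\psi(|z_j|)\rfloor$ voxels of block $j$. Otherwise select none. Accuracy follows as in Step 1 of Appendix B.

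On the event of that step, rounding changes all sizes by at most $k/v=o(k_0)$ in units of $v$. Step 3 of Appendix B then applies with $\eta_j$ replaced by $\psi(s_jz_j)$, and with $\eta_j\eta_j'$ replaced by $\min\{\psi(s_jz_j),\psi(s_jz_j')\}$. These variables lie in $[0,1]$ and are independent over $j$, so the variance bounds still hold. Inequality (8) gives the result with $\kappa=1$. ∎
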